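\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathbf d}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\title{\bf On Prescribed Performance Differentiation and the\\
Scalability of Funnel Coupling over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sharp velocity bounds are derived for single integrators under node-wise
funnel coupling on a fixed leader-rooted directed graph. The graph enters
only through its depth $d$, the largest expected hitting time of the leader.
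Let the envelope $\rho$ be constant. Without disturbances, every follower
eventually reproduces the velocity of a leader with acceleration bound $L$
to within $2\sqrt{L\rho d}$, for all gains and barriers, and the constant $2$
is optimal on every graph. With bounded leader speed and bounded
disturbances, the inputs grow at most like $\log^2 d$ for a class of barriers
that includes the rational and tangent ones. This order is attained when the
disturbance bound exceeds a fixed threshold. In contrast, the worst-case
amplification is at least of order $\sqrt d$ for identical linear
time-invariant relative-position controllers. It is of order $d$ for the
logarithmic barrier once the disturbance-to-gain ratio reaches $\ln(2d+2)$.
Polylogarithmic torque bounds follow for position-feedback tracking by
uncertain Euler--Lagrange followers, under uniform inertia and force bounds,
an initial velocity condition, and a sufficiently narrow differentiator
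envelope.
\end{abstract}

\section{Introduction}
Prescribed performance control (PPC) \cite{br2008} and funnel control
\cite{irs2002} confine an error to an envelope by feeding it back through a
barrier function. It is shown in \cite{source} that such a loop also
differentiates. If an integrator follows a signal $y$ with $|\ddot y|\le L$
inside a constant envelope $\rho$, its input approximates $\dot y$ with
asymptotic error at most $2\sqrt{L\rho}$, whatever the gain and the barrier.
That work then applies the estimate to position-feedback control of one
Euler--Lagrange system. The estimate can also be read as a bound on the
control effort of a funnel loop, a quantity that PPC does not prescribe.

This quantity is critical in networks. Funnels on the local errors are
enforced for high-order agents on directed graphs in \cite{br2017}, for large
platoons in \cite{verginis}, for heterogeneous agents in \cite{lee}, and
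under event-based broadcasting in \cite{broadcast}. The local error bounds
are independent of the network by construction, but the input bounds are not.
The string stability literature shows how serious this dependence can be.
Linear predecessor following with constant spacing amplifies disturbances
exponentially \cite{seiler}, and size-independent bounds are excluded in
\cite{farnam} for a broad class of nonlinear controllers with relative
measurements. On the positive side, the linear design in \cite{hansson}
bounds the response to initial conditions independently of the graph. The
funnel cruise controller in \cite{berger} achieves a form of string stability
on a chain by using absolute and relative velocities. Distributed
sliding-mode differentiators \cite{edcho,chen} are exact, but their gains are
selected from the graph and from a bound on a derivative of the signal. These
results do not settle a basic question about the standard funnel protocol.
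When the local errors are forced into fixed funnels, how large do the
velocity errors and the inputs become as the network grows?

The question is answered below in terms of the depth $d$ of a fixed
leader-rooted directed graph. For a chain, $d$ is the number of followers.
For constant envelopes, the contributions are as follows.
\begin{itemize}
\item The disturbance-free network is a distributed differentiator that uses
only relative positions. The bound of \cite{source} holds on every graph with
$\rho$ replaced by $\rho d$, and its constant is optimal for every graph and
all barriers (Theorem~\ref{thm:diff}).
\item Under bounded disturbances and bounded leader speed, the inputs are
$O(\log^2d)$ on every graph, provided that the common barrier satisfies a
curvature condition met by the rational and tangent barriers
(Theorem~\ref{thm:main}). This is the main result.
\item The order $\log^2d$ is exact for disturbance bounds above a threshold
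independent of $d$. Identical linear time-invariant relative-position
controllers cannot improve on $\sqrt d$. The logarithmic barrier attains the
worst possible order $d$ when the disturbance-to-gain ratio is at least
$\ln(2d+2)$ (Theorem~\ref{thm:lower}).
\item For uncertain Euler--Lagrange followers with uniform inertia and force
bounds and suitable initial velocities, position-feedback PPC needs only
polylogarithmic torque, and an inverse polylogarithmic differentiator
envelope suffices (Theorem~\ref{thm:EL}).
\end{itemize}

Several tools are classical. They are the comparison principle for
cooperative systems \cite{smith}, Landau's interpolation argument
\cite{landau}, one-sided estimates of the type of Oleinik \cite{oleinik} and
Aronson--B\'enilan \cite{ab}, and polygonal approximation of a flux
\cite{dafermos}. The closest precedent for the squared logarithm is
\cite{kks}, where it is the sharp growth of the kinetic energy of action
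minimizers in a bounded time-dependent potential on Euclidean space. That
result concerns Hamilton--Jacobi equations like the continuum limit of a
chain. It suggested the rate proved here and the use of an accelerating
disturbance to attain it.

\smallskip
\noindent\textit{Notation.}
The maximum norm and its induced matrix norm are written $\norm{\cdot}$, and
$|\cdot|$ is the Euclidean norm. Vector inequalities are componentwise,
$\one$ is the vector of ones, and $\log$ has base two. Differential equations
and inequalities for absolutely continuous functions hold almost everywhere.

\section{Prescribed performance differentiation over directed graphs}
\label{sec:diff}
Consider a leader with position $x_0=y\in\R$ and followers with positions
$x=\col(x_1,\ldots,x_N)$. Follower $i$ measures only the local error
\begin{equation}\label{eq:local}
 e_i=\sum_{j=0}^Np_{ij}(x_j-x_i),\qquad
 p_{ij}\ge0,\quad p_{ii}=0,\quad \sum_{j=0}^Np_{ij}=1 .
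\end{equation}

\begin{assumption}\label{ass:graph}
The weights are constant, and node $0$ can be reached from every follower by
steps $i\to j$ with $p_{ij}>0$.
\end{assumption}

Put $P=(p_{ij})_{i,j\ge1}$, $H=I-P$, and $b=H\one\ge0$. Then
$e=H(y\one-x)$, $\norm H\le2$, and $H^{-1}=\sum_{j\ge0}P^j$ has nonnegative
entries. The \emph{depths} are defined by
\begin{equation*}
 \dd=\col(d_1,\ldots,d_N):=H^{-1}\one,\qquad d:=\max_id_i\ge1 .
\end{equation*}
Thus $d_i$ is the expected number of steps that the random walk with
transition probabilities $p_{ij}$ takes from $i$ to the leader. On the
\emph{chain}, where $p_{i,i-1}=1$, one has $d_i=i$. Acyclic graphs have
$d\le N$, and connected undirected graphs with equal neighbor weights have
$d\le2N^3$ by the commute time identity \cite{levin}. On general directed
graphs, $d$ can be exponentially large in $N$ or larger.

A \emph{barrier} is a strictly increasing $C^1$ map of $(-1,1)$ onto $\R$.
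Gains are absorbed into the barrier. Given barriers $T_i$ and a positive
nonincreasing $C^1$ envelope $\rho$, the network is
\begin{equation}\label{eq:net}
 \dot x_i=u_i+w_i,\qquad u_i=T_i(\eta_i),\qquad \eta_i=e_i/\rho .
\end{equation}
Throughout, $y$ is locally Lipschitz, the disturbance $w$ is measurable and
locally bounded, and $\eta(0)\in(-1,1)^N$. With
$\mathcal T(\eta):=\col(T_1(\eta_1),\ldots,T_N(\eta_N))$,
\begin{equation}\label{eq:eta}
 \rho\dot\eta+H\mathcal T(\eta)=b\dot y-Hw-\dot\rho\eta .
\end{equation}

Two order properties are used repeatedly.
\begin{itemize}
\item[(P)] If $\mathcal A(t)$ is measurable and locally bounded with
nonnegative off-diagonal entries, then $\dot\psi\ge\mathcal A\psi$ and
$\psi(t_0)\ge0$ imply $\psi(t)\ge0$ for $t\ge t_0$.
\item[(C)] If $\eta,\bar\eta$ take values in $(-1,1)^N$,
$\eta(t_0)\le\bar\eta(t_0)$, and
$\rho\dot\eta+H\mathcal T(\eta)\le\rho\dot{\bar\eta}+H\mathcal T(\bar\eta)$,
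then $\eta(t)\le\bar\eta(t)$ for $t\ge t_0$.
\end{itemize}
For (P), adding a multiple of $I$ makes $\mathcal A$ nonnegative on a given
compact interval, so its transition matrix is nonnegative. For (C), write
$\mathcal T(\bar\eta)-\mathcal T(\eta)=D(\bar\eta-\eta)$, where $D$ is the
nonnegative diagonal matrix of difference quotients, and apply (P) with
$\mathcal A=-HD/\rho$.

The input $u_i$ serves as the estimate of $\dot y$ at follower $i$. Its error
is $z_i:=u_i-\dot y$.

\begin{theorem}\label{thm:diff}
Under Assumption~\ref{ass:graph}, network \eqref{eq:net} has a unique global
solution, with $|e_i|<\rho$ and $|x_i-y|<\rho d_i$. If $w=0$, $0<h\le t$, and
$\dot y$ is Lipschitz with constant $L>0$ on $[t-h,t]$, then
\begin{equation}\label{eq:landau}
 |z_i(t)|\le d_i\sup_{t-h\le s\le t}|\dot\rho(s)|
 +\frac{2d_i\rho(t-h)}{h}+\frac{Lh}{2}.
\end{equation}
In particular, if $w=0$, $\rho$ is constant, and $\dot y$ is $L$-Lipschitz,
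then
\begin{equation}\label{eq:sqrt}
 |z_i(t)|\le2\sqrt{L\rho d_i}\qquad\text{for }t\ge2\sqrt{\rho d_i/L}.
\end{equation}
For any graph, any barriers, any $c<2$, and all sufficiently large $L$, there
are such trajectories with $\norm{z(t)}>c\sqrt{L\rho d}$ at an arbitrarily
late time $t$.
\end{theorem}
\begin{proof}
\textit{Global solution.}
Suppose that $\rho\dot\eta+H\mathcal T(\eta)=bg+f$ on some interval, with
$|g|\le V$, $\norm f\le F$, and $\norm{\mathcal T(\eta)}\le V$ initially. The
constant vectors defined by $\mathcal T(\bar\eta)=\pm(V\one+F\dd)$ satisfy
$H\mathcal T(\bar\eta)=\pm(Vb+F\one)$. Hence (C) gives
\begin{equation}\label{eq:apriori}
 |T_i(\eta_i)|\le V+Fd_i .
\end{equation}
Equation \eqref{eq:eta} is locally Lipschitz in $\eta$, and its right-hand
side is bounded on bounded time intervals. By \eqref{eq:apriori}, its unique
maximal solution stays in a compact subset of the cube on each such interval
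and is therefore global. The position bound follows from
$y\one-x=\rho H^{-1}\eta$.

\textit{A nonincreasing majorant.}
Let $S$ be the supremum in \eqref{eq:landau} and put
$g(s)=\dot y(t)+L(t-s)$, so that $g\ge\dot y$ on $[t-h,t]$. Choose
$K\ge\max\{g(t-h),\norm{u(t-h)}\}$ and solve
\begin{equation}\label{eq:majorant}
 \rho\dot{\bar\eta}+H\mathcal T(\bar\eta)=bg+S\one,\qquad
 \mathcal T(\bar\eta(t-h))=K\one+S\dd .
\end{equation}
The solution exists on $[t-h,t]$ by \eqref{eq:apriori}, and $\eta\le\bar\eta$
by (C). The vector $\psi=-\rho\dot{\bar\eta}=H\mathcal T(\bar\eta)-bg-S\one$
satisfies
\begin{equation*}
 \dot\psi=-\rho^{-1}H\diag\bigl(T_i'(\bar\eta_i)\bigr)\psi+Lb,\qquad
 \psi(t-h)=(K-g(t-h))\,b\ge0 .
\end{equation*}
By (P), $\psi\ge0$. Thus every component of $\bar\eta$ is nonincreasing.
Since $|\bar\eta_i|<1$ and $\rho$ is nonincreasing, it follows that
$\int_{t-h}^t\psi\,ds\le2\rho(t-h)\one$.

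\textit{Velocity error.}
Multiplying \eqref{eq:majorant} by $H^{-1}$ gives
$\mathcal T(\bar\eta)=g\one+S\dd+H^{-1}\psi$. The final value of a
nonincreasing function is at most its mean, so
\begin{equation*}
 u_i(t)\le\frac1h\int_{t-h}^tT_i(\bar\eta_i)\,ds
 \le\dot y(t)+\frac{Lh}2+Sd_i+\frac{2\rho(t-h)d_i}{h}.
\end{equation*}
Replacing $x,y,T_i(\cdot)$ by $-x,-y,-T_i(-\,\cdot)$ gives the opposite
inequality. This proves \eqref{eq:landau}, and $h=2\sqrt{\rho d_i/L}$ gives
\eqref{eq:sqrt}.

\textit{Optimality.}
Fix $\epsilon\in(0,1)$ with $2\sqrt{1-\epsilon}>c$. Choose $K>0$ with
$\pm T_i^{-1}(\pm K)\ge1-\epsilon$ for all $i$. Let all agents move with
velocity $K$ until an arbitrary time $t_0$, and let $\dot y=K-L(t-t_0)$
afterwards. By (C), $u_i\le K$, so $z_i\le L(t-t_0)$ for $t\ge t_0$. By
\eqref{eq:sqrt}, there is a first time $t_1>t_0$ with $\max_iu_i=-K$. The
difference $x_i-y$ is at most $-(1-\epsilon)\rho d_i$ at $t_0$ and at least
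$(1-\epsilon)\rho d_i$ at $t_1$. Hence $L(t_1-t_0)^2/2\ge2(1-\epsilon)\rho d$,
and
\begin{equation*}
 \max_iz_i(t_1)=L(t_1-t_0)-2K\ge2\sqrt{(1-\epsilon)L\rho d}-2K .
\end{equation*}
The claim follows because $K$ does not depend on $L$.
\end{proof}

\begin{remark}
The case $N=1$ is the differentiator of \cite{source}. The proof there
follows one error over an interval on which it keeps its sign. In a network
the largest error moves between agents, and the majorant replaces that
argument. The protocol uses neither $L$ nor any global information about the
graph.
\end{remark}

\section{Input bounds under persistent disturbances}\label{sec:dist}
The barrier does not appear in \eqref{eq:landau}, but it becomes decisive
when $w\ne0$. From now on all followers use the same barrier $T$. Write
$\beta:=T^{-1}$, and let $\lambda(v):=T'(\beta(v))$ be the slope of the
barrier at the input level $v$. The barrier is called \emph{regular} if it is
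odd and there are $A\ge1$ and $v_*>0$ such that $\lambda$ is positive and
$C^1$ on $[v_*,\infty)$, with
\begin{equation}\label{eq:regular}
 \frac1A\le\frac{v\lambda'(v)}{\lambda(v)}\le A\qquad\text{for }v\ge v_* .
\end{equation}
The quotient equals $TT''/(T')^2$ at $r=\beta(v)$. For $kr/(1-r^2)$ and
$k\tan(\pi r/2)$, with any gain $k>0$, it equals $2r^2(3+r^2)/(1+r^2)^2$ and
$2\sin^2(\pi r/2)$, respectively. Both barriers are regular with $A=2$. For
$k\atanh(r)/(1-r^2)$, the form used in the control law of \cite{source}, the
quotient tends to $2$, so this barrier is also regular. The logarithmic
barrier $k\atanh r$ is not regular, since its quotient $2r\atanh r$ is
unbounded.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:graph} hold and let $T$ be regular. Suppose that
$\norm{u(0)}\le V$ and that $|\dot y|\le V$ and $\norm w+d|\dot\rho|\le W$ at
all times, where $W>0$. Put $J=\lceil\log(3^Ad)\rceil$. Then, for all
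$t\ge0$,
\begin{equation}\label{eq:main}
 \norm{u(t)}\le\tfrac32\max\bigl\{V,\ 2v_*,\ 7A(4J+5)^2W\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
\textit{Reduction to a cruising network.}
The last two terms of \eqref{eq:eta} equal $-H\tilde w$, where
$\tilde w=w+\dot\rho H^{-1}\eta$ and $\norm{\tilde w}\le W$. In the time
variable $\int_0^tds/\rho(s)$, equation \eqref{eq:eta} is the error equation
of a network with envelope one, leader speed at most $V$, and disturbance
$\tilde w$. It may therefore be assumed that $\rho=1$ and $\norm w\le W$.

Let $\bar v$ be the maximum in \eqref{eq:main}. Put $\Delta=\bar v/2$,
$\kappa=3A\bar v/2$, and $\mathcal I=[\bar v-\Delta,\bar v+\Delta]$. Let
$\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\lambda$ on
$\mathcal I$. Condition \eqref{eq:regular} gives $\lambda_+/\lambda_-\le3^A$,
and the choice of $\bar v$ gives $(4J+5)^2W\kappa\le3\bar v^2/14$. Hence
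\begin{equation}\label{eq:band}
 \frac{\lambda'}{\lambda}\ge\frac1\kappa\ \text{ on }\mathcal I,\qquad
 2^J\ge\frac{d\lambda_+}{\lambda_-},\qquad
 16W\le\kappa,\qquad (4J+5)\sqrt{W\kappa}<\Delta .
\end{equation}
Only \eqref{eq:band} and $\bar v\ge V$ are used below to prove
$u\le(\bar v+\Delta)\one$. The lower bound then follows because $T$ is odd.

By (C), the inputs can only increase if $w$ is kept while $\dot y$ is
replaced by $\bar v$ and $u(0)$ by $\bar v\one$. Make this replacement. Let
$x^*$ be the undisturbed solution with the same initial state, so that
$\dot x^*=\bar v\one$. Extend $y$ and $x^*$ affinely to negative times, and
set $x=x^*$ and $w=0$ there. Fix $t\ge0$ such that $u(s)\in\mathcal I^N$ for
all $s\le t$. It will be shown that
\begin{equation}\label{eq:goal}
 \norm{u(t)-\bar v\one}\le(4J+5)\sqrt{W\kappa}.
\end{equation}
By \eqref{eq:band} and continuity, $u$ then never reaches the boundary of
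$\mathcal I^N$, which proves the theorem.

\textit{Position estimates.}
The difference $\delta$ of two solutions with the same leader and with
disturbances $w^1,w^2$ satisfies $\dot\delta=-DH\delta+w^1-w^2$, where $D$ is
a nonnegative diagonal matrix of difference quotients of $T$. It follows that
\begin{equation}\label{eq:nonexp}
 \norm{\delta(s)}\le\norm{\delta(s_0)}+\int_{s_0}^s\norm{w^1-w^2}\,ds'
 \qquad\text{for }s\ge s_0 .
\end{equation}
Indeed, if $r(s)$ denotes the right-hand side, then $\psi=r\one\pm\delta$
obeys $\dot\psi\ge-DH\psi+rDb$, and (P) applies. For $\delta=x-x^*$ and
$s\le t$, the diagonal entries of $D$ are at least $\lambda_-$. Since
$H\dd=\one$, the vectors $\psi=W\dd/\lambda_-\pm\delta$ then obey
$\dot\psi\ge-DH\psi$. Therefore
\begin{equation}\label{eq:top}
 \norm{x(s)-x^*(s)}\le Wh_0\quad\text{for }s\le t,\qquad h_0:=d/\lambda_- .
\end{equation}

\textit{Smoothing by the undisturbed network.}
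Let $X$ be an undisturbed solution started at a time $s_0$ with
$\dot X(s_0)\in\mathcal I^N$. Applying (C) with constant multiples of $\one$
shows that $\|\dot X-\bar v\one\|$ is nonincreasing, so $\dot X$ remains in
$\mathcal I^N$. The acceleration $a=\ddot X$ is given by
$a_i=\lambda(\dot X_i)[H(\bar v\one-\dot X)]_i$. Differentiation gives
\begin{equation*}
 \dot a_i=\frac{\lambda'(\dot X_i)}{\lambda(\dot X_i)}\,a_i^2
          -\lambda(\dot X_i)(Ha)_i
 \ge\frac{a_i^2}{\kappa}-\lambda(\dot X_i)(Ha)_i .
\end{equation*}
Put $\psi=a+\kappa\one/(s-s_0)$. This vector is positive just after $s_0$.
Since $H\one\ge0$, it satisfies
\begin{equation*}
 \dot\psi_i\ge\Bigl(\frac{a_i}{\kappa}-\frac1{s-s_0}\Bigr)\psi_i
 -\lambda(\dot X_i)(H\psi)_i .
\end{equation*}
Property (P) now yields a one-sided bound that does not involve the graph:
\begin{equation}\label{eq:onesided}
 \ddot X_i(s)\ge-\frac{\kappa}{s-s_0}\qquad\text{for }s>s_0 .
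\end{equation}

\textit{Differentiation on dyadic time scales.}
For $j\ge0$ put $h_j=2^{-j}h_0$, and let $X^j$ be the undisturbed solution
that starts from $x(t-h_j)$ at time $t-h_j$. Put $X^{-1}=x^*$. Then
\begin{equation}\label{eq:close}
 \norm{X^j(s)-X^{j-1}(s)}\le Wh_j\qquad\text{for }s\ge t-h_j .
\end{equation}
At $s=t-h_j$ this is \eqref{eq:top} if $j=0$. If $j\ge1$, it follows from
\eqref{eq:nonexp}, because $x$ and $X^{j-1}$ agree at $t-2h_j$. It persists
for later $s$, again by \eqref{eq:nonexp}.

Let $s_j=t-h_j/2$, $\gamma_j=\|\dot X^j(s_j)-\bar v\one\|$, and
$\gamma_{-1}=0$. By the monotonicity noted above,
$\|\dot X^{j-1}(s)-\bar v\one\|\le\gamma_{j-1}$ for $s\ge t-h_j$. Set
$\theta=\sqrt{W/\kappa}\le1/4$ and $\ell=\theta h_j$. On
$[s_j-\ell,s_j+\ell]$, estimate \eqref{eq:onesided} gives
$\ddot X_i^j\ge-4\kappa/h_j$. Taylor's formula on each side of $s_j$ yields
\begin{equation*}
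 \frac{X_i^j(s_j)-X_i^j(s_j-\ell)}{\ell}-2\kappa\theta
 \le\dot X_i^j(s_j)\le
 \frac{X_i^j(s_j+\ell)-X_i^j(s_j)}{\ell}+2\kappa\theta .
\end{equation*}
By \eqref{eq:close}, each quotient is within $2W/\theta$ of the corresponding
quotient of $X_i^{j-1}$. The latter is within $\gamma_{j-1}$ of $\bar v$.
Hence
\begin{equation*}
 \gamma_j\le\gamma_{j-1}+2W/\theta+2\kappa\theta
 =\gamma_{j-1}+4\sqrt{W\kappa},
\end{equation*}
and $\|\dot X^J(t)-\bar v\one\|\le\gamma_J\le4(J+1)\sqrt{W\kappa}$.

\textit{The shortest scale.}
By \eqref{eq:band}, $\lambda_+h_J\le1$. By \eqref{eq:nonexp},
$\|x(t)-X^J(t)\|\le Wh_J$. Both $u(t)$ and $\dot X^J(t)$ lie in
$\mathcal I^N$, so
\begin{equation*}
 \|u(t)-\dot X^J(t)\|\le\lambda_+\norm H\,Wh_J\le2W\le\sqrt{W\kappa}.
\end{equation*}
Adding the last two estimates gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
For a constant envelope, \eqref{eq:main} is $O(V+v_*+W\log^2(2d))$ and does
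not depend on $\rho$. For a shrinking envelope, a contribution proportional
to $d$ cannot be avoided. If $e(0)=\rho(0)\one/2$, the deepest follower
starts at distance $\rho(0)d/2$ from the leader. It must close half of this
distance before the envelope reaches $\rho(0)/4$.
\end{remark}

\section{Worst-case trajectories}\label{sec:lower}
Let $\rho$ be constant. For an integer $n\ge2$, define the
\emph{amplification} $\Gamma(n,W)$ as the supremum of $\norm{u(t)}/W$ over
all graphs of depth at most $n$, all $t\ge0$, and all trajectories for which
$|\dot y|$, $\norm w$, and $\norm{u(0)}$ are at most $W$. Rescaling positions
and time shows that $\Gamma$ does not depend on $\rho$.

\begin{theorem}\label{thm:lower}
The following statements hold, and all lower bounds are realized on the chain.
\begin{itemize}
\item[(a)] For every barrier and every $W>0$, $\Gamma(n,W)\le1+2n$, and
$\Gamma(n,W)\to\infty$ as $n\to\infty$.
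\item[(b)] For a regular barrier there are $c,C,W_0>0$, depending only on
$T$, such that
\begin{equation*}
 c\log^2n\le\Gamma(n,W)\le C\log^2n\qquad\text{for }n\ge2,\ W\ge W_0 .
\end{equation*}
\item[(c)] For $T=k\atanh$ and $W\ge k\ln(2n+2)$, $\Gamma(n,W)\ge n/2$.
\item[(d)] Let the barrier be replaced by a common real proper rational
compensator $R(s)$ from $e_i$ to $u_i$. Suppose that $R$ has no zero at the
origin and that $G=R/(s+R)$ is stable. There is $c_R>0$ such that, on the
chain of $n$ followers with a resting leader and zero initial conditions,
some disturbance with $\norm w\le W$ gives $\sup_t|\dot x_n|\ge c_RW\sqrt n$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound in (a) is \eqref{eq:apriori} with $f=-Hw$. The upper bound in
(b) follows from Theorem~\ref{thm:main} if $W_0\ge v_*$. For the lower bounds,
take $\rho=1$ and the chain with $N=n$, so that $e_i=x_{i-1}-x_i$. Any
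Lipschitz functions $x_0,\ldots,x_n$ with $|e_i|<1$ solve \eqref{eq:net} for
$w_i:=\dot x_i-T(e_i)$. For (a)--(c), it thus suffices to prescribe a motion
on a compact time interval and to bound this residual.

\textit{Nested pulses.}
Choose levels $0<v_0<\cdots<v_\nu$. For $1\le j\le\nu$ put
$\delta_j=v_j-v_{j-1}$ and $c_j=\delta_j/(\beta(v_j)-\beta(v_{j-1}))$. Let
$\bar T$ be the piecewise affine interpolant of $T$ at the points
$\beta(v_j)$. Its slopes are the $c_j$. Choose widths $\ell_j>0$ and
durations $\sigma_j>0$ such that, for $1\le j<\nu$,
\begin{equation}\label{eq:nest}
 \ell_\nu\ge1,\qquad\sigma_j\ge2\sigma_{j+1},\qquad
 \ell_j\ge2\ell_{j+1}+|c_{j+1}-c_j|\sigma_{j+1},
\end{equation}
and suppose that $n\ge2\ell_1+c_1\sigma_1$. Let
$\phi(r)=\min\{1,\max\{0,2-|r|\}\}$ and $\Phi(r)=\int_r^\infty\phi\in[0,3]$.
Let $a_j(t)$ be zero for $t\le-\sigma_j$, one for $t\ge-\sigma_j/2$, and
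affine in between. For $-\sigma_1\le t\le0$ set $x_i(t)=Y(i,t)$, where
\begin{equation*}
 Y(s,t)=v_0t-\beta(v_0)s+\sum_{j=1}^\nu a_j(t)\frac{\delta_j\ell_j}{c_j}\,
 \Phi\Bigl(\frac{s-n-c_jt}{\ell_j}\Bigr).
\end{equation*}

Write $\theta_j=a_j(t)\phi((s-n-c_jt)/\ell_j)\in[0,1]$. If $\theta_{j+1}>0$,
then $|t|<\sigma_{j+1}$ and $|s-n-c_{j+1}t|<2\ell_{j+1}$, so \eqref{eq:nest}
gives $\theta_j=1$. Consequently
\begin{equation*}
 E:=-\partial_sY=\beta(v_0)+\sum_j\theta_j\delta_j/c_j
 \qquad\text{satisfies}\qquad
 \bar T(E)=v_0+\sum_j\theta_j\delta_j .
\end{equation*}
Define
\begin{equation*}
 \epsilon_1=\max_{[\beta(v_0),\beta(v_\nu)]}|\bar T-T|,\qquad
 \epsilon_2=6\max_j\frac{\delta_j\ell_j}{c_j\sigma_j},\qquad
 \epsilon_3=\sum_j\frac{\delta_j}{\ell_j}.
\end{equation*}
At most one $a_j$ varies at a time, so $|\partial_tY-\bar T(E)|\le\epsilon_2$.
The function $\bar T(E)$ is $\epsilon_3$-Lipschitz in $s$. By the mean value
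theorem, $e_i(t)=E(s,t)$ for some $s\in[i-1,i]$. Hence
$|w_i|\le\epsilon_1+\epsilon_2+\epsilon_3$. The condition on $n$ makes
$\theta_1$, and thus all $\theta_j$, vanish at $s=0$. Therefore
$|\dot y|\le v_0+\epsilon_2$. Initially $u=v_0\one$. At $t=0$ all $\theta_j$
equal one on $[n-1,n]$, so $u_n=v_\nu$.

\textit{Lower bound in (a).}
Take $\omega=W/9$, $v_j=(j+1)\omega$, $\sigma_j=\ell_j/c_j$, and
$\ell_\nu=1$. Choose $\ell_{\nu-1},\ldots,\ell_1$ successively large enough
for \eqref{eq:nest}. Then $\epsilon_1\le\omega$, $\epsilon_2=6\omega$, and
$\epsilon_3\le2\omega$. Thus $\Gamma(n,W)\ge(\nu+1)/9$ for all large $n$, and
$\nu$ is arbitrary.

\textit{Lower bound in (b).}
Put $Q=9^A$, $B=2Q+2$, $W_0=(3Q+24)v_*$, and $\omega=W/(3Q+24)\ge v_*$. Take
\begin{equation*}
 v_j=(j+1)^2\omega,\qquad\ell_j=\nu B^{\nu-j},\qquad\sigma_j=j\ell_j/c_j .
\end{equation*}
Then $\delta_j\le3j\omega$. By \eqref{eq:regular}, $\lambda$ is increasing on
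$[v_*,\infty)$, so $\lambda(v_{j-1})\le c_j\le\lambda(v_j)$. Condition
\eqref{eq:regular} and convexity of $r\mapsto(1+2r)^{2A}$ on $[0,1]$ also give
\begin{equation*}
 \lambda(v_{j+1})/\lambda(v_{j-1})\le(1+2/j)^{2A}\le1+Q/j .
\end{equation*}
It follows that $\sigma_{j+1}/\sigma_j\le2/B$ and
$0\le(c_{j+1}-c_j)\sigma_{j+1}\le2Q\ell_{j+1}$, which proves \eqref{eq:nest}.

The $j$th interpolation interval has length $\delta_j/c_j$, and the slopes of
$T$ and $\bar T$ differ there by at most $Qc_j/j$. Hence
$\epsilon_1\le3Q\omega$. Moreover, $\epsilon_2\le18\omega$ and
$\epsilon_3\le6\omega$, so the motion is admissible. The condition on $n$
reads $n\ge3\nu B^{\nu-1}$, which holds if $n\ge(2B)^\nu$. Taking
$\nu=\lfloor\log n/\log(2B)\rfloor$ gives
\begin{equation*}
 \Gamma(n,W)\ge\frac{(\nu+1)^2}{3Q+24}\ge\frac{\log^2n}{(3Q+24)\log^2(2B)} .
\end{equation*}
If $\nu=0$, the same inequality follows from $\Gamma\ge1$.

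\textit{Lower bound in (c).}
Put $\omega=W/2$ and $r_j=1-\beta(j\omega)=2/(e^{jW/k}+1)$. For $j\ge1$ the
hypothesis gives $r_{j-1}/r_j\ge e^{W/k}/2\ge n+1$. Keep the leader at rest
and start with $u=\omega\one$. Run the stages $j=1,\ldots,n-1$ in order.
Stage $j$ lasts $n(r_j-r_{j+1})/\omega$, and during it
\begin{equation*}
 \dot e_i=-\omega\quad(i\le j),\qquad\dot e_i=\omega/n\quad(i>j).
\end{equation*}
For $i>j$, the input $u_i$ rises from $j\omega$ to $(j+1)\omega$, while
$\dot x_i=-\sum_{l\le i}\dot e_l$ lies in $[(j-1)\omega,j\omega]$. Thus
$|w_i|\le W$. For $i\le j$, one has $\dot x_i=i\omega$. The margin $1-e_i$
equals $r_i$ at the start of stage $i$ and afterwards increases by at most
$nr_i$ in total. It therefore stays in $[r_i,r_{i-1}]$, so
$u_i\in[(i-1)\omega,i\omega]$ and $|w_i|\le\omega$. After the last stage,
$u_n=nW/2$.

\textit{Lower bound in (d).}
This is a frequency-domain argument of the kind used in \cite{seiler}. The
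velocities satisfy $\dot x_i=G\dot x_{i-1}+(1-G)w_i$, where $G(0)=1$ and
$G(\infty)=0$. Sinusoidal disturbances with amplitude $W$, frequency
$\omega$, and suitable phases give $\dot x_n$ the steady-state amplitude
\begin{equation}\label{eq:amplitude}
 W\,|1-G(\mathrm i\omega)|\sum_{j=0}^{n-1}|G(\mathrm i\omega)|^j .
\end{equation}
If $|G(\mathrm i\omega)|>1$ for some $\omega$, the claim follows. Otherwise
$|G|\le1$ on the right half-plane. Then $G'(0)\ne0$, because an expansion
$1+as^r+O(s^{r+1})$ with $a\ne0$ and $r\ge2$ exceeds one in modulus along
some ray in that half-plane. Also, $|G(\mathrm i\omega)|^2$ is even in
$\omega$. For small $\omega>0$ it follows that
$|1-G(\mathrm i\omega)|\ge c'\omega$ and
$|G(\mathrm i\omega)|\ge1-C'\omega^2$, with $c',C'>0$. Taking
$\omega=\omega_0/\sqrt n$ in \eqref{eq:amplitude}, with $\omega_0$ small and
fixed, completes the proof.
\end{proof}

\begin{remark}
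Some restriction on $W/k$ is needed in (c). For $T=k\atanh$ one has
$1/k\le\lambda'/\lambda\le2/k$ on $[k,\infty)$. If $W\le k/2500$, then
\eqref{eq:band} holds with $\kappa=k$, $\Delta=2(4\log d+9)\sqrt{Wk}$,
$\bar v=V+k+\Delta$, and $J=\lceil\log d+6\Delta/k\rceil$. This gives
$\norm u\le V+k+2\Delta$. The logarithmic barrier thus scales well if its
gain dominates the disturbance. A regular barrier requires no such tuning.
\end{remark}

\section{Position-feedback design for Euler--Lagrange followers}
\label{sec:design}
Let the followers have generalized coordinates $q_i\in\R^m$ and dynamics
\begin{equation}\label{eq:EL}
 M_i(q_i)\ddot q_i+f_i(t,q_i,\dot q_i)=\tau_i .
\end{equation}
The term $f_i$ collects the Coriolis, gravity, friction, and external forces.

\begin{assumption}\label{ass:plant}
Each $M_i$ is symmetric and locally Lipschitz, with eigenvalues in
$[\mu_1,\mu_2]$, where $\mu_1>0$. Each $f_i$ is continuous, is locally
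Lipschitz in $(q,v)$, and satisfies $|f_i(t,q,v)|\le\mu_3(1+|v|^2)$. The
leader trajectory $q_0$ is $C^1$, with $\norm{\dot q_0}\le V$.
\end{assumption}

Follower $i$ measures its own position $q_i$ and the local error
$e_i=\sum_jp_{ij}(q_j-q_i)$. Constant formation offsets can be absorbed into
the coordinates. Choose a regular barrier $T$, applied componentwise, and
positive constants $\rho,\rho_v,k,\varepsilon$. The controller is
\begin{equation}\label{eq:controller}
\begin{aligned}
 \alpha_i&=T(e_i/\rho), &
 \hat v_i&=\dot{\hat q}_i=T\bigl((q_i-\hat q_i)/\varepsilon\bigr),\\
 \xi_i&=(\hat v_i-\alpha_i)/\rho_v,\qquad &
 \tau_i&=-k\xi_i/(1-|\xi_i|).
\end{aligned}
\end{equation}
This is the usual two-step PPC structure, combined with the differentiator of
\cite{source}. No model terms are evaluated and no controller states are
exchanged.

\section{Closed-loop bounds and envelope selection}\label{sec:analysis}
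\begin{theorem}\label{thm:EL}
Let Assumptions~\ref{ass:graph} and~\ref{ass:plant} hold, let $T$ be regular
with constant $A$, and put $\Lambda=\log(2d)$. Suppose that, for each $i$,
\begin{equation}\label{eq:initial}
 \hat q_i(0)=q_i(0),\qquad\norm{e_i(0)}<\rho,\qquad
 |\dot q_i(0)|+|\alpha_i(0)|\le\rho_v/2 .
\end{equation}
There are $c,C>0$, depending only on $m,\mu_1,\mu_2,\mu_3,V,T,\rho,\rho_v,k$,
with the following property. For $0<\varepsilon\le c\Lambda^{-6A-6}$, the
closed loop \eqref{eq:EL}--\eqref{eq:controller} has a unique global
solution, and at all times
\begin{equation}\label{eq:guarantees}
 \norm{e_i}<\rho,\qquad|\dot q_i-\alpha_i|<\rho_v,\qquad
 |\dot q_i|\le C\Lambda^2,\qquad|\tau_i|\le C\Lambda^{2A+2}.
\end{equation}
\end{theorem}
\begin{proof}
\textit{Network bounds.}
The closed loop is locally Lipschitz in its state on the open set where
\eqref{eq:controller} is defined, so it has a unique maximal solution. Put
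$\chi_i=(\dot q_i-\alpha_i)/\rho_v$, and consider an initial time interval on
which all $|\chi_i|\le1$. Each of the $m$ coordinates then forms a network
\eqref{eq:net} with disturbance bound $\rho_v$. Let $U$ be the bound
\eqref{eq:main} with $W=\rho_v$ and with $V$ replaced by $\max\{V,\rho_v\}$.
Then $U=O(\Lambda^2)$, $\norm{\alpha_i}\le U$, $\norm{\dot q_i}\le2U$, and
$\norm{\dot e_i}\le4U$. Here and below, implied constants depend only on the
data listed in the theorem.

By \eqref{eq:regular}, $\max_{|v|\le U}\lambda(v)=O(U^A)$. Since $A\ge1$, it
follows that
\begin{equation*}
 |M_i^{-1}f_i|+|\dot\alpha_i|\le F
\end{equation*}
for a number $F=O(\Lambda^{2A+2})$ that does not depend on $\varepsilon$.

\textit{Choice of the envelope.}
Set
\begin{equation*}
 \vartheta=\min\Bigl\{\frac{\mu_1}{16\mu_2},\frac{k}{7\mu_2F}\Bigr\},\qquad
 L_*=F+\frac{k}{\mu_1\vartheta},\qquad
 \bar\varepsilon=\frac{\vartheta^2\rho_v^2}{16mL_*}.
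\end{equation*}
Both $1/\vartheta$ and $L_*$ are $O(\Lambda^{2A+2})$, so
$\bar\varepsilon\ge c\Lambda^{-6A-6}$ for a suitable $c>0$. Let
$\varepsilon\le\bar\varepsilon$ and $h=2\sqrt{\varepsilon/L_*}$. Then
$\sqrt m\,L_*h\le\vartheta\rho_v/2$. It is claimed that, for all $i$ and on
the whole maximal interval,
\begin{equation}\label{eq:margins}
 |\chi_i|<1-2\vartheta,\qquad|\xi_i|<1-\vartheta .
\end{equation}
These inequalities hold initially by \eqref{eq:initial}. Suppose that one of
them first fails at $t_1$. On $[0,t_1]$ one has $|\tau_i|\le k/\vartheta$,
$|\ddot q_i|\le L_*$, and $|\dot\alpha_i|\le L_*$. Each coordinate of
$\hat q_i$ is an undisturbed network with one follower and envelope
$\varepsilon$, led by the same coordinate of $q_i$.

\textit{Startup.}
Suppose that $t_1\le h$. Since $\hat v_i(0)=0$, estimate \eqref{eq:apriori},
applied to each coordinate with $f=0$, gives
$|\hat v_i(t_1)|\le|\dot q_i(0)|+\sqrt m\,L_*h$. The same bound holds for
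$|\dot q_i(t_1)|$, and $|\alpha_i(t_1)|\le|\alpha_i(0)|+L_*h$. Hence
$|\chi_i(t_1)|$ and $|\xi_i(t_1)|$ are at most $1/2+\vartheta<1-2\vartheta$,
which is a contradiction.

\textit{Invariance.}
Suppose that $t_1>h$. Theorem~\ref{thm:diff} gives
$|\hat v_i-\dot q_i|\le\sqrt m\,L_*h$ at $t_1$, so
$|\xi_i-\chi_i|\le\vartheta/2$. Thus $|\xi_i(t_1)|<1-\vartheta$ for all $i$,
and some $|\chi_i(t_1)|$ must equal $1-2\vartheta\ge7/8$. For this index,
$1-|\xi_i|\le3\vartheta$ and
\begin{equation*}
 \chi_i^\top M_i^{-1}\xi_i\ge\frac{|\chi_i|^2}{\mu_2}-\frac{\vartheta}{\mu_1}
 \ge\frac1{2\mu_2}.
\end{equation*}
Since $\rho_v\dot\chi_i=M_i^{-1}(\tau_i-f_i)-\dot\alpha_i$, it follows that
$\rho_v\chi_i^\top\dot\chi_i\le F-k/(6\mu_2\vartheta)<0$ at $t_1$. This is
impossible at a first contact, so \eqref{eq:margins} holds.

The signals $\alpha_i,\hat v_i,\dot q_i,\tau_i$ are therefore bounded, and
all barrier arguments stay away from their boundaries. The solution is
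global, and the bounds above give \eqref{eq:guarantees}.
\end{proof}

\begin{remark}
For the rational and tangent barriers, the torque bound is $O(\log^6(2d))$.
This exponent is not claimed to be optimal. If each follower measures its own
velocity, the same proof applies with $\xi_i=\chi_i$. In that case no design
parameter depends on the depth or on the bounds in
Assumption~\ref{ass:plant}.
\end{remark}

\section{Conclusions}
With a constant envelope, the velocity error caused by the acceleration of
the leader obeys the same sharp square-root bound for all barriers and all
leader-rooted graphs. The amplification of persistent disturbances depends on
the barrier. For regular barriers it grows at most like the squared logarithm
of the depth, which no identical linear time-invariant relative-position
controller achieves. The analysis assumes a fixed graph and exact, undelayed
measurements. Switching graphs, measurement noise, and edge-wise funnels are
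not covered.

\begin{thebibliography}{99}
\bibitem{br2008} C.~P. Bechlioulis and G.~A. Rovithakis, ``Robust adaptive
control of feedback linearizable MIMO nonlinear systems with prescribed
performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, 2008.

\bibitem{irs2002} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with
prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.},
vol.~7, 2002.

\bibitem{source} A.~K. Gkesoulis, H.~E. Psillakis, G.~C. Karras, C.~P.
Bechlioulis, and K.~P. Valavanis, ``On prescribed performance differentiation
and output-feedback tracking control of uncertain Euler--Lagrange systems,''
arXiv:2611.35947, 2026.

\bibitem{br2017} C.~P. Bechlioulis and G.~A. Rovithakis, ``Decentralized
robust synchronization of unknown high order nonlinear multi-agent systems
with prescribed transient and steady state performance,'' \emph{IEEE Trans.
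Autom. Control}, vol.~62, no.~1, 2017.

\bibitem{verginis} C.~K. Verginis, C.~P. Bechlioulis, D.~V. Dimarogonas, and
K.~J. Kyriakopoulos, ``Robust distributed control protocols for large
vehicular platoons with prescribed transient and steady-state performance,''
\emph{IEEE Trans. Control Syst. Technol.}, vol.~26, no.~1, 2018.

\bibitem{lee} J.~G. Lee, S.~Trenn, and H.~Shim, ``Synchronization with
prescribed transient behavior: Heterogeneous multi-agent systems under funnel
coupling,'' \emph{Automatica}, vol.~141, 2022.

\bibitem{broadcast} A.~K. Gkesoulis, H.~E. Psillakis, G.~C. Karras, and C.~P.
Bechlioulis, ``Prescribed performance leader-following consensus with
event-based broadcasting,'' arXiv:2608.04743, 2026.

\bibitem{seiler} P.~Seiler, A.~Pant, and K.~Hedrick, ``Disturbance
propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol.~49,
no.~10, 2004.

\bibitem{farnam} A.~Farnam and A.~Sarlette, ``Toward a comprehensive
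impossibility result for string stability,'' \emph{IEEE Trans. Autom.
Control}, vol.~65, no.~4, 2020.

\bibitem{hansson} J.~Hansson and E.~Tegling, ``Closed-loop design for
scalable performance of vehicular formations,'' arXiv preprint, 2024.

\bibitem{berger} T.~Berger and B.~Besselink, ``String stability and
guaranteed safety via funnel cruise control for vehicle platoons,'' arXiv
preprint, 2023.

\bibitem{edcho} R.~Aldana-L\'opez, R.~Arag\"u\'es, and C.~Sag\"u\'es,
``EDCHO: High order exact dynamic consensus,'' \emph{Automatica}, vol.~131,
2021.

\bibitem{chen} W.~Chen, H.~Du, and S.~Li, ``Distributed finite-time
differentiator for multi-agent systems under directed graph,'' arXiv
preprint, 2022.

\bibitem{smith} H.~L. Smith, \emph{Monotone Dynamical Systems}. American
Mathematical Society, 1995.

\bibitem{landau} E.~Landau, ``Einige Ungleichungen f\"ur zweimal
differentiierbare Funktionen,'' \emph{Proc. London Math. Soc.}, ser.~2,
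vol.~13, 1914.

\bibitem{oleinik} O.~A. Oleinik, ``Discontinuous solutions of non-linear
differential equations,'' \emph{Uspekhi Mat. Nauk}, vol.~12, no.~3, 1957.

\bibitem{ab} D.~G. Aronson and P.~B\'enilan, ``R\'egularit\'e des solutions
de l'\'equation des milieux poreux dans $\R^N$,'' \emph{C. R. Acad. Sci.
Paris}, vol.~288, 1979.

\bibitem{dafermos} C.~M. Dafermos, ``Polygonal approximations of solutions of
the initial value problem for a conservation law,'' \emph{J. Math. Anal.
Appl.}, vol.~38, 1972.

\bibitem{kks} K.~Khanin, D.~Khmelev, and A.~Sobolevskii, ``On the velocities
of Lagrangian minimizers,'' \emph{Moscow Math. J.}, vol.~5, no.~1, 2005.

\bibitem{levin} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing
Times}, 2nd~ed. American Mathematical Society, 2017.
\end{thebibliography}
\end{document}
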